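# On the Sample Complexity of Actor-Critic when the Critic Beats Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods pair a policy gradient step with an estimate of the action-value function. Kumar, Koppel and Ribeiro bound their complexity through an exponent $b\in(0,1]$, where $T^{-b}$ is the critic's error after $T$ samples. None of their critics has $b>1/2$, and their bound stops improving there. We ask whether faster critics exist and what an actor can gain from them. In deterministic environments they do exist. With $A$ actions and an arbitrary state space, the optimal exponent is $b=1/2+\log(1/\gamma)/\log A$, and a similar formula holds for Lipschitz dynamics on continuous spaces. We give a multilevel actor-critic method that reaches squared gradient norm $\epsilon$ with $\tilde O(\epsilon^{-3/(4b)})$ transitions and, for $b\le1$, $\tilde O(\epsilon^{-(1+b)/(2b)})$ evaluations of the policy. Both counts are independent of the number of policy parameters, and both improve on the $\epsilon^{-3/2}$ rate of variance-reduced policy gradient. With finitely many actions and $b\le 1$, both are optimal up to logarithms among methods that make subexponentially many black-box policy evaluations. In continuous spaces the second is optimal when the dynamics expand by at most $1/\gamma$.

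## 1 Introduction

An actor-critic method improves a parameterized policy (the actor) along a direction computed from estimated action values (the critic). Kumar, Koppel and Ribeiro (2019), henceforth KKR, separate the two parts. Their Proposition 1 describes the critic by a bound $\mathbb E\|\xi_T-\xi_*\|\le L_1T^{-b}$ with $b\in(0,1]$. Their Theorem 3 then bounds the number of actor updates needed for $\|\nabla J\|^2<\epsilon$ by $O(\epsilon^{-1/\min\{b,1/2\}})$.

Half of this range is unused. The exponents they state for their critics are at most $1/2$, and their theorem gives a faster critic no further reward. Noisy transitions do rule out $b>1/2$. However, both of their experiments have deterministic transitions. The randomness along a trajectory then comes from the policy, which the learner controls. This suggests a question: *is the range $b>1/2$ inhabited, and if so, does the complexity of actor-critic really saturate at $b=1/2$?*

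**Convergence of Actor-Critic.** We show that the range is inhabited and that there is no such saturation. Theorem 1 determines the optimal critic exponent for two classes of deterministic environments. Theorem 2 turns this exponent into a faster actor, and Theorem 3 gives lower bounds. Table 1 summarizes the rates. The algorithm keeps models of the environment at many resolutions. It consults coarse critics often and fine critics rarely, and it corrects them with rollouts.

| Method | Transitions | Policy calls |
|---|---|---|
| KKR, best case, counting critic steps | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| Later actor-critic analyses | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Variance-reduced policy gradient | $\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |
| Exhaustive model, then gradient ascent | $\epsilon^{-1/(2b-1)}$ | $\epsilon^{-1-1/(2b-1)}$ |
| **Theorem 2** | $\epsilon^{-3/(4b)}$ | $\epsilon^{-(1+b)/(2b)}$ |
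| **Theorem 3** (lower bounds, finite actions) | $\epsilon^{-3/(4b)}$ | $\epsilon^{-(1+b)/(2b)}$ |

*Table 1: Cost of reaching $\|\nabla J\|^2<\epsilon$ for $1/2<b\le1$, up to logarithms. The first three rows allow stochastic transitions.*

Since KKR, the actor-critic rate has been improved to $\epsilon^{-2}$ (Xu, Wang and Liang, 2020). Variance-reduced policy gradient attains $\epsilon^{-3/2}$ (Shen et al., 2019; Xu, Gao and Gu, 2020). That rate is optimal for general stochastic oracles (Arjevani et al., 2023); see Paczolay et al. (2026) for weaker assumptions and lower bounds in reinforcement learning. A deterministic system can also be mapped exhaustively, by a tree (Hren and Munos, 2008) or a grid (Chow and Tsitsiklis, 1991). Theorem 2 uses fewer transitions than both approaches whenever $b<3/2$.

Several works are close in motivation. Arnold et al. (2022) apply randomized quasi-Monte Carlo to policy gradients and evaluate it empirically. Bernstein et al. (2019) use deterministic exploration signals for policy evaluation. Jadbabaie, Makur and Shah (2020) exploit smoothness in the data for strongly convex problems. To our knowledge, none of the optimization rates in the last two rows of Table 1 was known.

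Our tools have the following sources. Theorem 1 adapts the randomized quadrature argument of Bakhvalov (1959). The algorithm combines multilevel Monte Carlo (Giles, 2008), delayed updates of fine levels (Ishikawa, 2023), and recursive gradient estimates with normalized steps (Fang et al., 2018). The lower bounds use a chain in the manner of Carmon et al. (2020) and Arjevani et al. (2023). Spreading each hidden direction over all components is also the device of Peng, Tang and Jia (2026), and gates around hidden centers appear in Xia and Yuan (2026).

Section 2 states the problem. Section 3 builds the critic, and Section 4 the actor. Section 5 gives the lower bounds, Section 6 specializes the rates, and Section 7 discusses what remains open. Longer proofs are in the appendix.

## 2 Reinforcement Learning in Deterministic Environments

An agent starts at $s_0\in\mathcal S$. At time $t$ it takes an action $a_t\in\mathcal A$, receives $R(x_t)$, where $x_t=(s_t,a_t)$, and moves to $s_{t+1}=f(x_t)$. Let $\nu$ be the uniform probability measure on $\mathcal A$. The policy has density $\pi_\theta(a\mid s)=e^{\ell_\theta(s,a)}$ with respect to $\nu$, where $\theta\in\mathbb R^d$. For a discount $\gamma\in(0,1)$, the objective and its gradient are

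$$J(\theta)=\mathbb E\sum_{t\ge0}\gamma^tR(x_t),\qquad \nabla J(\theta)=\sum_{t\ge0}\gamma^t\,\mathbb E\Big[R(x_t)\sum_{i\le t}\nabla\ell_\theta(x_i)\Big].\tag{1}$$

Our first assumption is that of KKR.

**Assumption 1.** For all $x,\theta,\theta'$, we have $|R(x)|\le B$, $\|\nabla\ell_\theta(x)\|\le B$ and $\|\nabla\ell_\theta(x)-\nabla\ell_{\theta'}(x)\|\le B\|\theta-\theta'\|$.

The $t$-th expectation in (1) is then $O((t+1)^2)$-Lipschitz in $\theta$. Hence $\nabla J$ is $L$-Lipschitz for a constant $L$, as in Lemma 1 of KKR.

**Assumption 2.** One of the following holds.

- **(F)** There are $A\ge2$ actions. The set $\mathcal S$ and the map $f$ are arbitrary. Put $M=A$.
- **(L)** The set $\mathcal S\subset[0,1]^q$ is compact and $\mathcal A=[0,1]^p$, both with the maximum norm. For some $\Lambda\ge1/\gamma$,
$$\|f(s,a)-f(s',a')\|\le\Lambda\|s-s'\|+B\|a-a'\|.$$
The functions $R$, $\ell_\theta$, $\nabla\ell_\theta$ and $(\nabla\ell_\theta-\nabla\ell_{\theta'})/\|\theta-\theta'\|$ are $B$-Lipschitz in $x$. Put $M=\Lambda^{q+p}$.

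The policy conditions in (L) hold, for example, for a truncated Gaussian whose mean is smooth in $(\theta,s)$ with bounded derivatives. In both cases we define

$$b=\frac12+\frac{\log(1/\gamma)}{\log M},\qquad\text{so that}\qquad\gamma=M^{1/2-b}.\tag{2}$$

The learner knows $\gamma$ and the constants above, but not $f$ or $R$. It may restart from $s_0$ and execute any actions, but it cannot jump to a state. Each **transition** reveals the reward and the next state. A **policy call** either samples from $\pi_\theta(\cdot\mid s)$ or returns $\ell_\theta(x)$ and $\nabla\ell_\theta(x)$ at a chosen point. Standard policy gradient methods make $O(1)$ policy calls per transition.

Given an initial parameter $\theta_0$, we call $\theta$ an **$\epsilon$-solution** if

$$\|\nabla J(\theta)\|^2<\epsilon\qquad\text{and}\qquad J(\theta)\ge J(\theta_0).$$

The first condition is the criterion of KKR. We add the second because a saturated softmax policy meets the first without any data.

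Constants $c,C>0$ may depend on $\gamma,B,A,\Lambda,q,p$, but never on $d$ or $\epsilon$. Tildes hide logarithmic factors.

## 3 From Monte Carlo to a Multilevel Critic

The *level-$j$ model* is a layered graph that describes the first $j$ steps. Under (F) it is the tree of action sequences, and we write $[a]=a$.

Under (L), cut the state and action cubes into cells of side $h_j=1/\lceil\Lambda^j\rceil$. Let $[a]$ be the center of the cell containing $a$. Layer $0$ is $\{s_0\}$. Each state in layer $t$ is stored with an action sequence that reaches it. Replay that sequence once for each action center, apply the center, and record the reward and the new state. Keep one of the new states in each occupied cell. These form layer $t+1$, and each edge points to the state kept in the cell where it landed.

In both cases the model has at most $CjM^j$ edges and costs at most $Cj^2M^j$ transitions to build. It does not depend on the policy. An action sequence determines the true path $x_t=(s_t,a_t)$ and a model path $x^j_t=(s_t^j,[a_t])$.

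**Lemma 1.** Under (F), $x_t^j=x_t$. Under (L), $\|x^j_t-x_t\|\le C\gamma^{j-t}$ for all $t<j$.

*Proof.* Under (L), $e_t=\|s_t^j-s_t\|$ satisfies $e_0=0$ and $e_{t+1}\le\Lambda e_t+(B+1)h_j$. Therefore $e_t\le C\Lambda^th_j\le C\gamma^{j-t}$. Also $\|[a_t]-a_t\|\le h_j\le\gamma^j$. ∎

Below, distances between such paths are read as zero under (F). The level-$j$ objective is

$$J_j(\theta)=\sum_{t<j}\gamma^t\int R(x_t^j)\exp\Big(\sum_{i\le t}\ell_\theta(x_i^j)\Big)\,\nu(da_0)\cdots\nu(da_t),\qquad J_0=0.\tag{3}$$

Let $\nu_j$ be the measure of one action cell, which is $1/A$ under (F). The *level-$j$ critic* is the table defined on edges $(s,a)\to s'$ by $V_j=0$ and

$$Q_t(s,a)=R(s,a)+\gamma V_{t+1}(s'),\qquad V_t(s)=\sum_a\nu_j\pi_\theta(a\mid s)Q_t(s,a).$$

Then $J_j=V_0(s_0)$. Let $\rho_t(s,a)$ be the sum, over paths ending with that edge, of the product of their weights $\nu_j\pi_\theta$. The product rule gives

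$$\nabla J_j(\theta)=\sum_{t<j}\gamma^t\sum_{(s,a)}\rho_t(s,a)\,Q_t(s,a)\,\nabla\ell_\theta(s,a).\tag{4}$$

One backward and one forward pass compute (4). This takes one policy call per edge and no new transitions.

We first apply the models to the linear critic of KKR. Let $\|\varphi\|\le B$, and under (L) let $\varphi$ be $B$-Lipschitz. With expectations under the discounted occupancy measure of $\pi_\theta$, put

$$\Gamma=\mathbb E[\varphi(x_t)(\varphi(x_t)-\gamma\varphi(x_{t+1}))^\top],\qquad\bar r=\mathbb E[R(x_t)\varphi(x_t)].$$

Suppose the singular values of $\Gamma$ are at least a known $\omega>0$. The temporal difference fixed point is $\xi_*=\Gamma^{-1}\bar r$. It is the parameter of $Q_{\pi_\theta}$ whenever that function is linear in $\varphi$.

**Theorem 1.** Under Assumptions 1 and 2, there is a critic that uses $T$ transitions and policy calls and satisfies $\mathbb E\|\xi_T-\xi_*\|=\tilde O(T^{-b})$, with a constant that also depends on $\omega$. Conversely, for a suitable constant $B$, every estimator using $T$ transitions has expected error at least $cT^{-b}$ on some instance with $\varphi\equiv1$ and the uniform policy.

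*Proof.* With $\varphi(x_{-1})=0$, we have

$$\Gamma=(1-\gamma)\,\mathbb E\sum_t\gamma^t(\varphi(x_t)-\varphi(x_{t-1}))\varphi(x_t)^\top.$$

So $\Gamma$ and $\bar r$ both have the form $I=\mathbb E\sum_t\gamma^t\psi(x_{t-1},x_t)$. Here $\psi$ is bounded in a Euclidean norm, and Lipschitz under (L).

Let $I_j$ be (3) with $\psi(x^j_{t-1},x^j_t)$ in place of the reward. A forward pass computes it exactly. Take $H\ge j$ with $H=O(j)$ and $\gamma^H\le M^{-bj}$. From a rollout of $\pi_\theta$, form

$$X=\sum_{t<H}\gamma^t\psi(x_{t-1},x_t)-\sum_{t<j}\gamma^t\psi(x^j_{t-1},x^j_t)\exp\sum_{i\le t}\big[\ell_\theta(x_i^j)-\ell_\theta(x_i)\big].$$

Then $\|I_j+\mathbb EX-I\|\le C\gamma^H$. By Lemma 1, the two $t$-th terms differ by at most $C\gamma^j$ for $t<j$. Hence $\|X\|\le Cj\gamma^j$. Adding the average of $\lceil M^j\rceil$ copies of $X$ to $I_j$ estimates $I$ with expected error at most $Cj\gamma^jM^{-j/2}=CjM^{-bj}$. The cost is at most $Cj^2M^j$.

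Call the resulting estimates $\hat\Gamma$ and $\hat r$. Let $\xi_T$ minimize $\|\hat\Gamma\xi-\hat r\|$ over the ball of radius $B^2/\omega$, which contains $\xi_*$. Comparing its residual with that of $\xi_*$ gives

$$\omega\|\xi_T-\xi_*\|\le2\big(\|\hat\Gamma-\Gamma\|B^2/\omega+\|\hat r-\bar r\|\big).$$

Take the largest $j$ that the budget allows. The converse is proved in Appendix 8.3. ∎

Thus Proposition 1 of KKR is attainable with every exponent below (2), and in the worst case with none above it.

## 4 Convergence Rate of Multilevel Actor-Critic

Estimating the gradient afresh at rate $T^{-b}$ in each of $\epsilon^{-1}$ steps would cost $\epsilon^{-1-1/(2b)}$. We do better by tracking each increment $G_j=\nabla J_j-\nabla J_{j-1}$ on its own schedule.

Let $\delta=\sqrt\epsilon$, and let $H$ be the least positive integer with $H^5\gamma^H\le\delta$. For small $\epsilon$, we have $H\asymp\log(1/\epsilon)$ and $\gamma^{-H}\le H^5/(\gamma\delta)$. A level $j\le H$ is

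- **modeled** if $M^{bj}\le\gamma^{-3H/2}$;
- **exact** if, more restrictively, $M^{bj}\le\gamma^{-H}$. Equivalently, $M^{j/2}\le\gamma^{j-H}$.

We build models only for modeled levels. At the other levels we set $x_t^j=x_t$, so that (3) is the truncated true objective. Lemma 1 still holds there.

A *level-$j$ rollout* under a parameter $\vartheta$ draws $a_t\sim\pi_\vartheta(\cdot\mid s_t^j)$ for $t<j$ and records $y_t=(s^j_t,a_t)$. It needs no transitions if level $j$ is modeled. For $l\in\{j-1,j\}$, define

$$g_l(\theta)=\sum_{t<l}\gamma^tR(x_t^l)\exp\Big(\sum_{i\le t}\big[\ell_\theta(x_i^l)-\ell_\vartheta(y_i)\big]\Big)\sum_{i\le t}\nabla\ell_\theta(x_i^l),\qquad D_j=g_j-g_{j-1}.$$

The actions $a_0,\dots,a_t$ have joint density $\exp\sum_{i\le t}\ell_\vartheta(y_i)$. Therefore $\mathbb ED_j(\theta)=G_j(\theta)$. One evaluation of $D_j$ takes $O(H)$ policy calls.

**Lemma 2.** There is a constant $C_1$ with the following properties. On the ball $\|\theta-\vartheta\|\le1/H$, every realization of $D_j$ is bounded by $C_1H^2\gamma^j$ and is $C_1H^3\gamma^j$-Lipschitz. Moreover, $\|\nabla J_H-\nabla J\|\le C_1H^2\gamma^H$ everywhere.

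*Proof.* See Appendix 8.1.

Level $j$ therefore changes slowly, and it needs attention only about once in $\gamma^{-j}$ steps.

**Algorithm 1: Multilevel Actor-Critic**

Set $\eta=\gamma^H/H$, $P_j=\lfloor\gamma^{-j}\rfloor$ and $n_j=\lceil\min\{M^{j/2},\gamma^{j-H}\}\rceil$. Build the models. For $k=0,1,\dots$, with all rollouts drawn independently under $\theta_k$:

1. For each $j\le H$ such that $n_jP_j$ divides $k$, *refresh* $v_j$. If level $j$ is exact, set $v_j=G_j(\theta_k)$ using (4). Otherwise let $v_j$ be the average of $D_j(\theta_k)$ over $n_j^2$ rollouts.
2. For each other $j\le H$ such that $P_j$ divides $k$, *correct* $v_j$ by adding the average of $D_j(\theta_k)-D_j(\theta_{k-P_j})$ over $n_j$ rollouts.
3. Put $v=\sum_jv_j$. If $\|v\|\le\delta/2$, return $\theta_k$. Otherwise set $\theta_{k+1}=\theta_k+\eta v/\|v\|$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\epsilon$ be sufficiently small. With probability at least $1-\epsilon$, Algorithm 1 returns an $\epsilon$-solution after $\tilde O(\epsilon^{-1})$ actor updates. It uses

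$$\tilde O\big(\epsilon^{-3/(4b)}\big)\ \text{transitions}\qquad\text{and}\qquad\tilde O\big(\epsilon^{-(1+b)/(2b)}+\epsilon^{-1}\big)\ \text{policy calls}.$$

*Proof.* See Appendix 8.2.

Both exponents tend to $3/2$ as $b\downarrow1/2$. At $b=1$, the number of policy calls is already, up to logarithms, the iteration count of gradient ascent with exact gradients.

## 5 Lower Bounds

**Theorem 3.** Fix a suitable constant $B$, and let $\epsilon$ be sufficiently small. Consider a randomized algorithm with fixed budgets of transitions and policy calls. Suppose it returns an $\epsilon$-solution with probability at least $1/2$ on every instance of the stated class with $d\le C\epsilon^{-3/2}$.

1. Under (F), or under (L) with $\Lambda=1/\gamma$, it needs at least $c\,\epsilon^{-(1+b)/(2b)}$ policy calls, even if it knows $f$ and $R$.
2. Under (F) with $b<3/2$, if it makes at most $\exp(\epsilon^{-c})$ policy calls, then it needs $\tilde\Omega(\epsilon^{-3/(4b)})$ transitions.

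*Proof.* See Appendix 8.4.

Part 2 covers every algorithm whose number of policy calls is polynomial in $d$ and $1/\epsilon$. Its proof uses the fact that a policy determines where data are collected. Each stage of the ascent steers the agent into a new subtree, about which the other subtrees say nothing.

**Remark 1.** Determinism cannot simply be dropped. Replace the trees in the proofs of Theorem 1 and Theorem 3(1) by one random transition to the leaves. Those proofs then give the lower bounds $T^{-1/2}$ and $\epsilon^{-3/2}$.

## 6 Rates for Finite and Continuous Action Spaces

The first two corollaries follow by substituting (2) into Theorems 2 and 3.

**Corollary 1.** Under (F) with $\gamma>1/A$, the optimal number of transitions, among algorithms making at most $\exp(\epsilon^{-c})$ policy calls, is

$$\tilde\Theta\Big(\epsilon^{-\frac32\cdot\frac{\log A}{\log(A/\gamma^2)}}\Big).$$

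If $\gamma\ge A^{-1/2}$, Algorithm 1 is simultaneously optimal in policy calls, up to logarithms.

For $A=2$ and $\gamma=0.9$, this is about $\epsilon^{-1.15}$ transitions, on any state space.

**Corollary 2.** Under (L) with $\Lambda=1/\gamma$, put $D=q+p$. Then $b=1/2+1/D$, and the optimal total number of transitions and policy calls is $\tilde\Theta(\epsilon^{-3/2+2/(D+2)})$. Only $\tilde O(\epsilon^{-3/2+3/(D+2)})$ of these need be transitions.

With planar states and actions, this gives $\epsilon^{-1}$ transitions and $\epsilon^{-7/6}$ policy calls. The gain also survives small noise.

**Corollary 3.** Under (L), suppose that $s_{t+1}\in\mathcal S$ is instead drawn from a Markov kernel with $\|s_{t+1}-f(x_t)\|\le\zeta$. Put $\kappa=\log(1/\gamma)/\log\Lambda$. If $\zeta$ is known, a variant of Algorithm 1 satisfies Theorem 2 with $\tilde O(\zeta^{2\kappa}\epsilon^{-3/2})$ added to both counts.

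*Proof.* Treat every level with $H\zeta>\Lambda^{-j}$ as unmodeled and not exact, with $n_j=\lceil\gamma^{j-H}\rceil$. Build the remaining models as before, and condition on them.

Two runs of the same action sequence differ by at most $C\zeta\Lambda^t$ at time $t$. The recursion in Lemma 1 thus becomes $e_{t+1}\le\Lambda e_t+(B+1)h_j+C\zeta\Lambda^{t+1}$. It gives $e_t\le C\Lambda^t(h_j+t\zeta)\le C\gamma^{j-t}$. Recorded rewards are also within $C\gamma^{j-t}$ of $R(x_t^j)$, so the proof of Lemma 2 applies.

At unmodeled levels, let $J_j$ be the truncated true objective. The identity $\mathbb ED_j=G_j$ persists because the kernel does not depend on $\theta$. Finally, each newly unmodeled level has $\gamma^j<(H\zeta)^\kappa$. By (5) in Appendix 8.2, it uses at most $C\gamma^{2j-3H}=\tilde O(\zeta^{2\kappa}\epsilon^{-3/2})$ rollouts. ∎

## 7 Discussion

In deterministic environments the critic exponent continues to govern the complexity beyond $b=1/2$. To benefit, the actor must use the critic's levels separately.

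Some cases remain open. We have not shown that the transition count is optimal under (L). Nor have we matched the policy call count when $\Lambda>1/\gamma$ or $b>1$. Theorem 3 treats the policy as a black box and uses the requirement $J(\theta)\ge J(\theta_0)$. The converse in Theorem 1 does not assume that $Q_{\pi_\theta}$ is linear in the features, and that assumption may permit faster critics.

The results are asymptotic in $\epsilon$, and we report no experiments. The gain under (F) shrinks as $\gamma\to1$, and the constants under (L) are exponential in $q+p$.

## 8 Appendix

### 8.1 Proof of Lemma 2

For a function $g$ on the ball, put $\|g\|_*=\sup\|g\|+\operatorname{Lip}(g)/H$. This norm is submultiplicative, so $\|e^Z-1\|_*\le e^{\|Z\|_*}-1$. Let $\bar g_l$ be $g_l$ with every $x_i^l$ replaced by $y_i$.

Fix $l\in\{j-1,j\}$ and $t<l$. Comparing both paths with the true path in Lemma 1 gives

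$$\Delta:=\sum_{i\le t}\|x_i^l-y_i\|\le C\gamma^{j-t}.$$

With all sums over $i\le t$, define

$$W=e^{\sum[\ell_\theta(y_i)-\ell_\vartheta(y_i)]},\quad Z=\sum[\ell_\theta(x^l_i)-\ell_\theta(y_i)],\quad\Sigma=\sum\nabla\ell_\theta(y_i),\quad\Sigma'=\sum\nabla\ell_\theta(x^l_i).$$

Since $t+1\le H$, Assumption 1 gives $\|W\|_*\le e^{2B}$ and $\|\Sigma\|_*\le2BH$. Assumption 2 bounds each of $\|Z\|_*$, $\|\Sigma'-\Sigma\|_*$ and $|R(x_t^l)-R(y_t)|$ by $2B\Delta$. As $\Delta\le C$, we also have $\|e^Z-1\|_*\le C\Delta$.

The $t$-th terms of $g_l$ and $\bar g_l$ are $\gamma^tR(x_t^l)We^Z\Sigma'$ and $\gamma^tR(y_t)W\Sigma$. They differ by at most $CH\gamma^t\Delta\le CH\gamma^j$ in this norm. Summing over $t$ gives $\|g_l-\bar g_l\|_*\le CH^2\gamma^j$. The difference $\bar g_j-\bar g_{j-1}$ is a single term, of norm at most $CH\gamma^j$. Hence $\|D_j\|_*\le CH^2\gamma^j$, which gives both bounds on $D_j$.

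For the last claim, repeat the comparison with $l=j=H$, with $\theta=\vartheta$, and with $y$ a rollout in the true environment. Then $\mathbb Eg_H=\nabla J_H$, while $\mathbb E\bar g_H$ is the sum of the first $H$ terms of (1). The remaining terms have total norm at most $CH\gamma^H$. ∎

### 8.2 Proof of Theorem 2

Put $\varrho=C_1H^2\gamma^H$ and $K=\lceil8B/((1-\gamma)\eta\delta)\rceil\le C\gamma^{-2H}$. We analyze steps $0,\dots,K$ with the stopping rule ignored and $0/0=0$. The actual run agrees with this one until it stops.

**Tracking the gradient.** In $P_j$ steps the parameter moves by at most $P_j\eta\le\gamma^{H-j}/H\le1/H$. By Lemma 2, $D_j$ and its mean $G_j$ change by at most $\varrho$ over that distance.

Fix $j$ and $k$, and let $k'\le k$ be the last step at which $v_j$ was updated. The error $v_j-G_j(\theta_{k'})$ is a sum of martingale differences of two kinds.

- The latest refresh contributes nothing if the level is exact. Otherwise $n_j\ge\gamma^{j-H}$, and it contributes $n_j^2$ terms of norm at most $2\varrho\gamma^{j-H}/n_j^2\le2\varrho/n_j$.
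- The corrections since that refresh contribute fewer than $n_j^2$ terms of norm at most $2\varrho/n_j$.

The squares of these bounds sum to at most $8\varrho^2$.

We use Theorem 3.5 of Pinelis (1994). For a Hilbert space martingale starting at zero, with increments bounded by constants $c_i$, it bounds the probability of reaching norm $r$ by $2\exp(-r^2/(2\sum c_i^2))$. So the error exceeds $4H\varrho$ with probability at most $2e^{-H^2}$. The union over $j$ and $k$ has probability at most $2H(K+1)e^{-H^2}\le\epsilon$, for small $\epsilon$.

Outside this event, add the change $\varrho$ in each $G_j$ since its last update, and the bias $\varrho$ of $\nabla J_H$. At every step,

$$\|v-\nabla J(\theta_k)\|\le H(4H+1)\varrho+\varrho\le6C_1H^4\gamma^H\le6C_1\delta/H\le\delta/8.$$

**Ascent.** If the algorithm stops, then $\|\nabla J(\theta_k)\|\le5\delta/8<\delta$. Otherwise $\langle\nabla J(\theta_k),v/\|v\|\rangle\ge3\delta/8$. Since $L\eta\le L\delta/H^6\le\delta/4$,

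$$J(\theta_{k+1})\ge J(\theta_k)+3\eta\delta/8-L\eta^2/2\ge J(\theta_k)+\eta\delta/4.$$

As $|J|\le B/(1-\gamma)$, the algorithm stops by step $K$. It returns an $\epsilon$-solution.

**Cost.** An exact refresh takes at most $CjM^j\le CHn_j^2$ policy calls, so we count it as $n_j^2$ rollouts. Using $P_j\ge\gamma^{-j}/2$, $n_j\le2\gamma^{j-H}$ and (2), the number of level-$j$ rollouts is at most

$$\frac{Kn_j}{P_j}+\Big(\frac K{n_jP_j}+1\Big)n_j^2\le C\gamma^{-2H}\gamma^jn_j\le C\gamma^{-2H}\min\big\{M^{(1-b)j},\,M^{(1-2b)j}\gamma^{-H}\big\}.\tag{5}$$

If $b\ge1$, the minimum is at most $1$. If $b<1$, use its first entry when $M^{bj}\le\gamma^{-H}$ and its second entry otherwise. In either case it is at most $\gamma^{-H(1-b)/b}$. There are $H$ levels and $\gamma^{-H}=\tilde O(\epsilon^{-1/2})$, which gives the bound on policy calls.

Transitions are spent only on building models and on rollouts at unmodeled levels. A modeled level has $M^j\le\gamma^{-3H/(2b)}$. An unmodeled level has $M^{(1-2b)j}\le\gamma^{3H-3H/(2b)}$, so (5) is at most $C\gamma^{-3H/(2b)}$. The total is $\tilde O(\epsilon^{-3/(4b)})$. ∎

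### 8.3 Proof of the Converse in Theorem 1

With $\varphi\equiv1$ we have $\xi_*=J$. We construct instances indexed by independent uniform signs $\sigma_1,\dots,\sigma_n$ such that

$$J=\frac un\sum_i\sigma_i,\qquad u\ge cn^{1/2-b},$$

and each transition reveals at most one sign. Take $n\ge2T$ with $n\asymp T$. Given the observations, at least $n/2$ signs remain independent and uniform. By symmetry and Khintchine's inequality, the expected error is at least $cun^{-1/2}\ge cT^{-b}$.

**Case (F).** Take a tree with $n=A^j$ leaves. Leaf $i$ pays $\sigma_i$ and leads to an absorbing state. All other rewards are zero. Then $u=\gamma^j=n^{1/2-b}$.

**Case (L).** Put $w=(1-\gamma)/(2q+4)$ and $o_t=\frac t{q+2}(1,\dots,1)$. The state space is the union of the layers $\mathcal S_t=o_t+[0,w]^q$ for $t\le q$ and a last layer $\mathcal S_{q+1}\subset o_{q+1}+[0,w]^q$. Start at $o_0$.

For $t<q$, a step translates the state to $\mathcal S_{t+1}$ and overwrites its $(t+1)$-th local coordinate with $wa^{(1)}$. Here $a^{(1)}$ is the first coordinate of the action. Under the uniform policy, $s_q$ is uniform on $\mathcal S_q$. The last two layers both map into $\mathcal S_{q+1}$. Distances between points of different layers grow by a factor of at most $(3-\gamma)/(1+\gamma)\le1/\gamma$. The layers are separated, so it suffices to check the remaining Lipschitz conditions within each layer.

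Rescale $\mathcal S_q\times\mathcal A$ to the unit cube and cut it into cells of side $h$, with $1/h$ an even integer. On cell $i$, let $\beta_i$ be the rescaled distance to the boundary of that cell, and let $\beta_i=0$ elsewhere. Appendix 8.4 reuses the construction up to this point.

Now let $\mathcal S_{q+1}$ be an axis-parallel segment of length $w$, with coordinate $z\in[-1,1]$. From $x\in\mathcal S_q\times\mathcal A$, move to $z=\sum_i\sigma_i\beta_i(x)$. This map is $1$-Lipschitz in $s$. On the segment the reward is $z$, and $z$ moves to $\Lambda z$ clipped to $[-1,1]$. All other rewards are zero.

The value on the segment is odd in $z$. For $z>0$ it is at least $\gamma^{\lceil\log_\Lambda(1/z)\rceil}\ge\gamma z^\kappa$, where $\kappa=\log(1/\gamma)/\log\Lambda=(q+p)(b-1/2)$. With $n=h^{-(q+p)}$, this gives $u\ge ch^\kappa=cn^{1/2-b}$. ∎

### 8.4 Proof of Theorem 3

**A hidden chain.** Write $\theta=(\theta^1,\dots,\theta^m)\in(\mathbb R^n)^m$, and start at $\theta_0=0$. Draw independent uniform signs $\sigma_{k,i}$, and let $z_k=n^{-1/2}(\sigma_{k,i})_{i\le n}$.

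Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $\hat\chi(t)=\int_0^t\chi(r-2)\,dr$. On $\mathbb R^n$, let $\mathsf T(y)=\hat\chi(\|y\|)y/\|y\|$. This map is the identity on the ball of radius $2$, is $1$-Lipschitz, and has norm at most $3$. Define

$$E_k=(16\|\theta^k-z_k\|-1)_+^2,\qquad S_k=\sum_{l\le k}E_l,\qquad Y_k=\langle z_k,\mathsf T(\theta^k)\rangle,$$

$$\Pi_k=\chi(S_{k-1})\big(1-\chi(E_k-4)\big),\qquad\psi_k=\chi(S_{k-1}-1)\big(1-\chi(E_k-3)\big).$$

The support of $\psi_k$ lies in $\{S_{k-1}\le2,\ E_k\ge3\}$. These closed sets are pairwise disjoint. Also $\psi_k=1$ on the support of $\Pi_k$.

With $U=4m\,\hat\chi(\|\theta\|^2/(8m))$, put

$$\Phi=-U+\sum_k\chi(S_{k-1})(3+Y_k),$$

$$F_0=\frac1m\Big[-U+\sum_k\chi(S_{k-1})\big(3+\chi(E_k-4)Y_k\big)\Big],$$

$$F_{k,i}=\Pi_k\,\mathsf T(\theta^k)_i,\qquad F_i=\sum_k\sigma_{k,i}F_{k,i}\quad(1\le i\le n).$$

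Then

$$\Phi=mF_0+n^{-1/2}\sum_{i=1}^nF_i.\tag{6}$$

Call a function *tame* if its value, its gradient and the Lipschitz constant of its gradient are bounded independently of $m$ and $n$. Each $E_k$ and $S_k$ is $256$ times the squared distance to a closed convex set. Its gradient is therefore $512$-Lipschitz, and bounded wherever the function is at most $5$. So all the factors involving $\chi$ above are tame. So are $Y_k$, $\mathsf T(\theta^k)_i$ and $U/m$. Tameness is preserved by products of boundedly many factors, by averages, and by sums with disjoint closed supports. Thus $\psi_k$, $F_0$, $F_{k,i}$ and $F_i$ are tame.

**Lemma 3.** If $\Phi(\theta)\ge\Phi(0)$ and $\|\nabla\Phi(\theta)\|\le1/16$, then $\|\theta^k-z_k\|\le1/16$ for every $k$.

*Proof.* If $\|\theta\|^2>16m$, then $\Phi(\theta)\le-8m+6m<0<\Phi(0)$. So $\|\theta\|^2\le16m$, and $\nabla U=\theta$. Suppose $k$ is the first index with $E_k>0$. Then

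$$\nabla_{\theta^k}\Phi=-\theta^k+D\mathsf T(\theta^k)^\top z_k+\sum_{l>k}\chi'(S_{l-1})(3+Y_l)\nabla_{\theta^k}E_k.$$

The last sum is a nonnegative multiple of $z_k-\theta^k$, and it vanishes if $E_k\ge1$. If $\|\theta^k\|\le2$, the first two terms add to $z_k-\theta^k$, so the norm exceeds $1/16$. If $\|\theta^k\|>2$, then $E_k>1$ and the norm exceeds $2-1$. Both cases contradict the hypothesis. ∎

Next consider a game with two kinds of query. A *read* returns one chosen sign. A *test* at $\theta$ returns the least $k$ with $\|\theta^k-z_k\|>1/4$, or $m+1$ if there is none, together with $z_1,\dots,z_{k-1}$.

**Lemma 4.** With fewer than $mn/2$ reads and at most $N$ tests, the probability that some test returns $m+1$ is at most $Ne^{-n/8}$.

*Proof.* Call a block $k$ open once at least $n/2$ of its signs have been read, and reveal it entirely at that moment. Some block always remains closed. Let $k^*$ be the first closed block at the time of a test.

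Modify the tests so that they return the minimum of the true index and $k^*$, with the preceding vectors. These answers depend only on open blocks. The unread signs of closed blocks therefore stay independent and uniform.

A modified answer is correct unless $\|\theta^{k^*}-z_{k^*}\|\le1/4$. That event requires $\sigma_{k^*,i}\theta^{k^*}_i\le0$ for at most $n/16$ indices $i$, since each such index adds at least $1/n$ to the squared distance. There are $n'\ge n/2$ unread signs. Each satisfies this inequality independently with probability at least $1/2$. By Hoeffding's inequality, the event has probability at most $e^{-2n'(3/8)^2}\le e^{-n/8}$.

The true and modified games thus agree except with probability $Ne^{-n/8}$. The modified game never returns $m+1$. ∎

If a test returns $k\le m$, then $E_k>9$ near $\theta$. There, all terms with index above $k$ vanish, and $\chi(E_k-3)=\chi(E_k-4)=0$. The answer therefore determines $F_0$, every $\psi_l$ and every $F_{l,i}$ near $\theta$. One further read determines a chosen $F_i$ near $\theta$.

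**Part 1, case (F).** Say that a state *carries* a function $F$ if two fixed actions have densities $1+F$ and $1-F$ and rewards $+1$ and $-1$. Any other actions have density $1$ and reward $0$. The expected reward at that state is $2F/A$.

Let $s_0$ carry $\alpha_0F_0$, and let all its actions lead to the root of a tree with $n=A^j$ leaves. Inside the tree the policy is uniform and the rewards are zero. Leaf $i$ carries $\alpha F_i$ and leads to an absorbing state with zero reward. Then

$$J=\text{const}+\alpha_0u_0F_0+\alpha\frac un\sum_iF_i,\qquad u_0\asymp1,\quad u\asymp n^{1/2-b}.\tag{7}$$

Here $\alpha_0\le\alpha$, and $\alpha$ is a constant small enough to keep all densities in $[1/2,3/2]$. Tameness gives Assumption 1. A policy call can be simulated by one test and at most one read.

**Part 1, case (L).** Use the layers of Appendix 8.3, with $\mathcal S_{q+1}$ a single absorbing point. Off $\mathcal S_q$, the policy is uniform and the reward is zero. On $\mathcal S_q$, the reward is $a^{(1)}$.

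Pair each action having $a^{(1)}\ge1/2$ with its translate by $-1/2$ in that coordinate. This groups the cells into $n=h^{-(q+p)}/2$ pairs. For pair $i$, let $\tilde\beta_i$ be the function $\beta$ of its upper cell minus that of its lower cell. On $\mathcal S_q$, set

$$\pi_\theta(a\mid s)=1-\alpha_0F_0(\theta)\sin(2\pi a^{(1)})+\alpha\sum_iF_i(\theta)\tilde\beta_i(s,a).$$

The values at paired actions add to $2$. For small $\alpha$, this is therefore a density with values in $[1/2,3/2]$.

The $\tilde\beta_i$ are uniformly Lipschitz and vanish outside the interiors of their cells. By tameness, $\pi_\theta$, $\nabla\pi_\theta$ and their difference quotients in $\theta$ are bounded and Lipschitz in $x$. Since the density is bounded below, Assumptions 1 and 2 follow. Integrating the reward gives (7) with $u_0=\gamma^q/(2\pi)$ and $u\asymp h\asymp n^{1/2-b}$. The last relation uses $\Lambda=1/\gamma$.

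Evaluating the policy at a point involves only $F_0$ and one $F_i$. To sample, draw $a$ uniformly, keep it with probability $\pi_\theta(a\mid s)/2$, and otherwise take its partner. Again a policy call costs one test and at most one read.

**Part 1, conclusion.** In both cases $f$ and $R$ do not depend on the signs. Put

$$\mu=\alpha un^{-1/2}\asymp n^{-b},\qquad m=\lfloor\alpha u_0/\mu\rfloor,\qquad\alpha_0=\mu m/u_0\le\alpha.$$

By (6) and (7), $J=\text{const}+\mu\Phi$. Choose the largest admissible $n$ with $\mu\ge16\sqrt\epsilon$. Then $n\asymp\epsilon^{-1/(2b)}$ and $m\asymp\epsilon^{-1/2}$.

By Lemma 3, a test at an $\epsilon$-solution returns $m+1$. By Lemma 4, an algorithm making fewer than $mn/2$ policy calls succeeds with probability at most $(mn/2+1)e^{-n/8}<1/2$, averaged over the signs. Since $mn\asymp\epsilon^{-(1+b)/(2b)}$, Part 1 follows.

**Part 2.** We now place the signs in the rewards. Let $m$ be a power of $A$, and let $n$ be the least power of $A$ with $n\ge m^{3/(2b)-1}$. The state $s_0$ again carries $\alpha_0F_0$. It leads to the root of a tree whose terminal nodes are numbered $1,\dots,m$.

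In this tree, the policy picks a child with probability proportional to the sum of $m^{\psi_l}$ over the terminal nodes $l$ in that child's subtree. Node $k$ is thus reached with probability $m^{\psi_k}/\sum_lm^{\psi_l}$. Wherever $\Pi_k\ne0$, we have $\psi_k=1$ and all other $\psi_l=0$. The probability there is exactly $m/(2m-1)$.

Below node $k$, attach a tree with a uniform policy and $n$ leaves. Leaf $(k,i)$ carries $\alpha F_{k,i}$, with its rewards multiplied by $\sigma_{k,i}$, and leads to an absorbing state. All other rewards are zero. The leaves are reached at time $1+\log_A(mn)$, so

$$J=\frac2A\Big[\alpha_0F_0+\alpha\gamma(mn)^{1/2-b}\frac m{2m-1}\cdot\frac1n\sum_{k,i}\sigma_{k,i}F_{k,i}\Big].$$

Set

$$\mu=\frac{2\alpha\gamma}A\cdot\frac m{2m-1}\,m^{1/2-b}n^{-b},\qquad\alpha_0=\frac{A\mu m}2.$$

Our choice of $n$ gives $A^{-b}/m\le m^{1/2-b}n^{-b}\le1/m$. Hence $\alpha_0\le\alpha$, $\mu\asymp1/m$ and, by (6), $J=\mu\Phi$.

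Each log-probability in the upper tree is a difference of two functions $\log\sum_{l\in I}m^{\psi_l}$. Near any point at most one $\psi_l$ is nonzero. Such a function therefore has gradient at most $C\log m$, with Lipschitz constant at most $C\log^2m$. Replace $\theta$ by $\theta/\log m$ throughout. Assumption 1 then holds with a constant $B$, and $\nabla J(\theta)=(\mu/\log m)\nabla\Phi(\theta/\log m)$.

Choose the largest $m$ with $\mu/\log m\ge16\sqrt\epsilon$, so that $m\asymp\epsilon^{-1/2}/\log(1/\epsilon)$. A policy call is now simulated by one test and no read, and a transition by at most one read.

Since $b<3/2$, we have $n\ge\epsilon^{-2c}$ for a small $c>0$. By Lemmas 3 and 4, an algorithm with at most $\exp(\epsilon^{-c})$ policy calls and fewer than $mn/2$ transitions succeeds with probability at most $(\exp(\epsilon^{-c})+1)e^{-n/8}<1/2$. Finally,

$$mn\ge m^{3/(2b)}=\tilde\Omega(\epsilon^{-3/(4b)}).$$

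In both parts the parameter dimension is $d=mn=O(\epsilon^{-3/2})$. ∎
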